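# The Optimal Rate of Bandit Beamforming for Large RIS: A Single-Element Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reconfigurable intelligent surface (RIS) that uses each phase configuration both to probe its channel and to carry data poses a Bayesian bandit problem whose state is a posterior on $\mathbb C^N$. Existing analyses bound the regret of particular policies. This paper determines the optimal rate itself, as $N\to\infty$, in two regimes. For long coherence blocks at low per-element signal-to-noise ratio (SNR), and for every i.i.d. fading law of finite power, the optimal rate equals, up to $o(1)$, the value of a stochastic control problem for one reflecting element. Orthogonal phase dithering attains this value, and the converse covers all adaptive policies. For short blocks of $T$ slots under Rayleigh fading, the optimal rate is $\ln(NT/(e\sigma^2))+o(1)$ nats per slot. In this regime adaptive probing removes the $\pi/4$ loss of phase-only beamforming, whereas Thompson sampling falls short of the optimum by an unbounded amount per slot.

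## I. Introduction

An RIS with $N$ passive elements can deliver a received power of order $N^2$ when its phases match the cascaded channel [2]. The controller, however, observes only one scalar per configuration and must learn $N$ coefficients before the channel changes. The benefit of a large surface therefore depends on how much of this gain survives the cost of learning.

Estimate-then-optimize designs pay this cost in a separate training stage. Their training patterns and overhead are well studied [3]–[5]. These results optimize within one architecture and do not bound what other architectures can achieve.

Bandit designs learn while they transmit [1], [6]. Our starting point is the work of Xu, Chen, and Kam [1]. They let pilots and payload share every configuration and pose the problem of maximizing the expected rate over a coherence block. They propose Thompson sampling and prove sublinear regret for fixed $N$, conditionally on an information-growth assumption. The optimal value of their problem, and a policy attaining it, are left undetermined.

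The linear-bandit literature does not supply the answer. Deshpande and Montanari [7] find the high-dimensional reward up to constant factors for a Gaussian prior. Zhu, Duchi, and Van Roy [8] give order bounds on the Bayesian regret of Thompson sampling. Singhvi, Zou, and Bhattacharjee [9] obtain an exact high-dimensional Bayes value when each round offers finitely many fresh Gaussian arms. In their model no policy changes the leading posterior uncertainty, so greedy selection is optimal. Scalar descriptions of large linear systems are also known for non-adaptive random measurements [10], and for control problems whose components are observed separately [11]. To our knowledge, none was known for adaptively chosen unit-modulus measurements of a sum.

Three features make the problem difficult. First, the elements are observed only through their sum, so the posterior does not factorize. Second, the policy chooses the measurement matrix, which need not resemble a random matrix. Third, the usual genie argument is too weak. If all other coefficients are revealed, the remaining one is learned at the same speed under every configuration, and the exploration-exploitation trade-off disappears. Our contributions are as follows.

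- We reduce the problem of [1], for long blocks, to a single-element control problem and prove that the reduction is asymptotically exact (Theorem 2). The i.i.d. fading law is arbitrary and may be a non-Gaussian cascaded law.
- We prove the converse by simulating an arbitrary policy, on a random subarray, from independent scalar channels and a side channel of negligible information (Theorem 1). It follows that sharing pilots and payload strictly beats separate training (Corollary 1).
- We find the optimal rate in closed form for short Rayleigh blocks, together with a policy that approaches it (Theorem 3).
- We show that Thompson sampling can be worse than optimal by an arbitrarily large power factor in both regimes (Proposition 1).

Section II states the model. Section III presents the single-element problem and the resulting policy. Section IV proves optimality. Section V treats short blocks, and Section VI concludes. Proofs are in the appendices.

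## II. System Model and Problem Formulation

### A. System Model

We use the observation model of [1]. In slot $t=1,\dots,T$, the RIS applies a vector $\mathbf b_t\in\mathbb C^N$ with unit-modulus entries, and the controller observes
$$y_t=\mathbf b_t^\top\mathbf h+\xi_t,\qquad \xi_t\sim\mathcal{CN}(0,\sigma^2),\tag{1}$$
with independent noise. The channel is constant over the block. Its entries are i.i.d. with a fixed, known law $P$ satisfying $\mathbb E|h_n|^2=1$. This includes Rayleigh and Rician fading and products of two such hops. Known deterministic phases, such as those of a near-field or far-field steering vector, can be absorbed into $\mathbf b_t$.

A *policy* chooses $\mathbf b_t$ measurably from the past observations and an independent random seed.

### B. Problem Formulation

Let $g_t=|\mathbf b_t^\top\mathbf h|^2/N^2$ be the normalized gain. It satisfies $g_t\le\|\mathbf h\|^2/N$. A *utility* is a concave, nondecreasing, Lipschitz function $u$ on $[0,\infty)$ with $u(0)=0$. Define
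$$J_N(u)=\sup_{\text{policies}}\frac1T\sum_{t=1}^T\mathbb E\,u(g_t),\qquad R_N=J_N(u_\gamma),\tag{2}$$
where $u_\gamma(g)=\ln(1+\gamma g)$ and $\gamma=N^2/\sigma^2$. Thus $R_N$ is the optimal value of Problem $\mathscr P$ in [1], in nats per slot and with the payload fraction omitted. Both $T$ and $\sigma^2$ may depend on $N$.

Sections III and IV consider the long-block regime
$$N\to\infty,\qquad T/N\to\infty,\qquad T/\sigma^2\to\tau\in(0,\infty).\tag{3}$$
Here the unconfigured surface has vanishing SNR $N/\sigma^2$, so the link depends on beamforming. The parameter $\tau$ is the pilot SNR that each element could accumulate if the whole block were spent on training.

## III. Element-Wise Bandit Beamforming via Orthogonal Dithering

### A. The Single-Element Problem

Fix a number of stages $K$ and put $\Delta=\tau/K$. Consider one coefficient $h\sim P$ and a state $(s_\ell,z_\ell)$ with $(s_1,z_1)=(0,0)$. In stage $\ell$, a *control* selects an alignment level $r_\ell\in[0,1]$, using the states so far and an independent seed. The state then moves to
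$$s_{\ell+1}=s_\ell+\delta_\ell,\qquad z_{\ell+1}=z_\ell+\delta_\ell h+\sqrt{\delta_\ell}\,\zeta_\ell,\qquad \delta_\ell=\Delta(1-r_\ell^2),\tag{4}$$
where the $\zeta_\ell$ are independent $\mathcal{CN}(0,1)$ variables. By Bayes' rule, the posterior in state $(s,z)$ is
$$\Pi_{s,z}(dx)\propto e^{2\Re(z^*x)-s|x|^2}P(dx).\tag{5}$$
Denote its mean by $\hat h(s,z)$, and set
$$a_\ell=\mathbb E\big[r_\ell\,|\hat h(s_\ell,z_\ell)|\big],\qquad V_K(u)=\sup_{\text{controls}}\frac1K\sum_{\ell=1}^Ku(a_\ell^2).\tag{6}$$
The element thus spends a fraction $r_\ell^2$ of its power on the beam and the remainder on learning its own coefficient.

Let $\mathcal C_K\subset[0,1]^K$ be the set of attainable vectors $\mathbf a=(a_\ell)$. It is convex, because the seed can mix controls. For weights $\mathbf p\ge\mathbf 0$, maximizing $\mathbf p^\top\mathbf a$ is the dynamic program $F_{K+1}=0$,
$$F_\ell(s,z)=\sup_{r\in[0,1]}\Big\{p_\ell\,r\,|\hat h(s,z)|+\mathbb E\,F_{\ell+1}\big(s+\delta,\;z+\delta X+\sqrt\delta\,\zeta\big)\Big\},\tag{7}$$
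where $\delta=\Delta(1-r^2)$ and $X\sim\Pi_{s,z}$. Its size does not depend on $N$.

The converse uses a variant with a *head start*, in which $s_1=2\Delta$ and $z_1=2\Delta h+\sqrt{2\Delta}\,\zeta_0$. We write $\mathcal C_K^+$ and $V_K^+$ for its attainable set and value.

### B. RIS Configuration

Let $M$ be the power of two with $N<M\le2N$. Assign to element $n$ its own non-constant row $\chi_n(t)\in\{\pm1\}$ of the Walsh–Hadamard matrix of order $M$, repeated periodically. Tagging elements by orthogonal dithers goes back to adaptive optics [12]. Here the depth of each dither is set by the element's own posterior.

**Algorithm 1 (Element-wise dithering).** Fix a single-element control and give each element an independent seed. Divide the block into $K$ equal stages. In each stage:

1. For each $n$, obtain $r_n$ from the control. Put $\theta_n=\angle\hat h(s_n,z_n)$, with $\angle0=0$, and $d_n=je^{-j\theta_n}\sqrt{1-r_n^2}$.
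2. In every slot of the stage, apply the unit-modulus coefficients
$$b_{t,n}=r_ne^{-j\theta_n}+d_n\chi_n(t).\tag{8}$$
3. At the end of the stage, update
$$s_n\leftarrow s_n+\Delta|d_n|^2,\qquad z_n\leftarrow z_n+\frac{d_n^*}{\sigma^2}\sum_{t\in\text{stage}}\chi_n(t)y_t.\tag{9}$$

**Lemma 1 (Exact Decoupling).** *Suppose that $T=\tau\sigma^2$ and $KM$ divides $T$. Under Algorithm 1, the elements follow independent copies of (4). In every stage $\ell$,*
$$\frac KT\sum_{t\in\text{stage }\ell}\mathbb E\Big|\frac{\mathbf b_t^\top\mathbf h}N-a_\ell\Big|^2\le\frac1N.\tag{10}$$

*Proof:* See Appendix A.

Lemma 1 shows that the surface can realize any single-element control with only $K$ rounds of feedback. It remains to show that joint processing of the elements and slot-by-slot adaptation cannot do better.

## IV. Performance Analysis

### A. Reduction of an Arbitrary Policy

The first tool answers adaptive linear queries from stored observations. For an unknown $\mathbf x\in\mathbb C^k$, a *deposit* with matrix $\mathbf J\succeq\mathbf 0$ is an observation $\mathbf J\mathbf x+\mathbf J^{1/2}\boldsymbol\zeta$ with fresh noise $\boldsymbol\zeta\sim\mathcal{CN}(\mathbf 0,\mathbf I)$.

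**Lemma 2 (Online Gaussian Simulation).** *Let deposit matrices and queries $\mathbf c\in\mathbb C^k$ be issued in sequence, each determined by the earlier answers and by variables fixed at the outset. There is a procedure, using the deposits but not $\mathbf x$, with the following property. Suppose that the sum of $\mathbf c\mathbf c^{\rm H}$ over the queries so far has never exceeded, in the semidefinite order, the sum of the matrices already deposited. Then the answer to the current query has law $\mathcal{CN}(\mathbf c^{\rm H}\mathbf x,1)$, conditionally on $\mathbf x$, the initial variables, and the earlier answers.*

*Proof:* See Appendix B.

The Gaussian splitting behind Lemma 2 is familiar from differential privacy [13], [14]. We need it with a budget that grows adaptively.

The second tool describes the information matrix of an arbitrary policy. Assume $T=\tau\sigma^2$ and put $\mathbf c_t=\mathbf b_t^*/\sigma$. Given an integer $k$, divide each stage into $2k$ equal segments. For segment $i$, let $\boldsymbol\Gamma_i=\sum_{t\in i}\mathbf c_t\mathbf c_t^{\rm H}$. Its diagonal entries equal $\Delta/(2k)$.

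Split this matrix spectrally as $\boldsymbol\Gamma_i=\mathbf C_i+\mathbf D_i$. The *coherent* part $\mathbf C_i$ keeps the eigenvalues above $N/k^4$, and the *diffuse* part $\mathbf D_i$ keeps the rest. Let $\mathbf B_\ell$ be the sum of the $\mathbf C_i$ over stage $\ell$, let $\mathbf B=\sum_\ell\mathbf B_\ell$, and define
$$r_{\ell,n}^2=\frac{[\mathbf B_\ell]_{nn}}\Delta\in[0,1],\qquad s_{\ell,n}=2\Delta+\Delta\sum_{\ell'<\ell}(1-r_{\ell',n}^2).\tag{11}$$
A subscript $S$ denotes restriction to the index set $S$, and $\operatorname{off}(\cdot)$ sets the diagonal to zero.

**Lemma 3 (Coherent–Diffuse Decomposition).** *For each integer $m\ge1$ there is a finite set $\mathcal K_m$ of integers, all at least $m$, with the following property. Suppose that $N\ge\max\mathcal K_m$ and that $2kK$ divides $T$ for all $k\in\mathcal K_m$. Then every policy admits a $k\in\mathcal K_m$ such that, for an independent uniformly random $k$-subset $S$ of the elements,*
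$$\mathbb E\sum_i\|\operatorname{off}(\mathbf D_{i,S})\|_F\le K\sqrt{2\Delta/m},\tag{12}$$
$$\mathbb E\ln\det(\mathbf I+\sqrt m\,\mathbf B_S)\le\epsilon_mk.\tag{13}$$
*Here $\epsilon_m$ depends only on $m$ and $\tau$, and $\epsilon_m\to0$ as $m\to\infty$.*

*Proof:* See Appendix C.

On a suitable subarray, the diffuse part is therefore almost diagonal, and the coherent part carries almost no information per element. This is a finite, time-dependent counterpart of the Dovbysh–Sudakov decomposition of exchangeable Gram matrices [15], which suggested it.

Let $A_\ell\ge0$ be defined so that $A_\ell^2$ is the average of $g_t$ over stage $\ell$.

**Theorem 1 (Converse for All Adaptive Policies).** *Fix $K$ and $\epsilon>0$. Let $N\to\infty$ with $T=\tau\sigma^2$, where every fixed integer eventually divides $T$. With probability tending to one, uniformly over policies, there is an $\mathbf a\in\mathcal C_K^+$ such that $A_\ell\le a_\ell+\epsilon$ for all $\ell$.*

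*Proof:* See Appendix D.

Theorem 1 constrains the realized learning curve. A bound on its mean would not suffice, because $a\mapsto u(a^2)$ need not be concave. The normalization and divisibility conditions are removed in the next result.

### B. The Optimal Rate

**Theorem 2 (Single-Element Formula).** *Let $P$ be any law with $\mathbb E|h|^2=1$, and assume (3).*

*(a) For every utility $u$, the limit $V(u)=\lim_KV_K(u)$ exists, and*
$$\lim_{N\to\infty}J_N(u)=V(u),\qquad 0\le V(u)-V_K(u)\le\frac{2u(1)}K.\tag{14}$$

*(b) If also $T/(N\ln N)\to\infty$, then, whether or not $\gamma=N^2/\sigma^2$ stays bounded,*
$$R_N=V(u_\gamma)+o(1).\tag{15}$$

*In both cases Algorithm 1, with a suitable control, comes arbitrarily close to the optimum.*

*Proof:* See Appendix E.

Theorem 2 replaces a dynamic program over posteriors on $\mathbb C^N$ by one over the pair $(s,z)$. It also identifies the trade-off exactly: the power that an element contributes to the coherent beam teaches asymptotically nothing about that element.

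### C. Gain over Separate Training

Call a scheme *separated* if it trains for a predetermined number of slots, possibly adaptively but without earning utility, and then holds one configuration. Put $\phi(s)=\mathbb E|\hat h(s,sh+\sqrt s\,\zeta)|$.

**Corollary 1 (Strict Gain from Pilot-Data Sharing).** *Under (3), the limiting utility of separated schemes is at most*
$$V_{\rm sep}(u)=\max_{0\le s\le\tau}\Big(1-\frac s\tau\Big)u\big(\phi(s)^2\big)\le V(u).\tag{16}$$
*The last inequality is strict if $\mathbb Eh=0$ and $u$ is strictly concave, as the rate utility is. For Rayleigh fading and $u(g)=g$,*
$$\frac\pi4\,\frac{(\sqrt{1+\tau}-1)^2}\tau\le V(u)\le\frac{(\sqrt{1+\tau}-1)^2}\tau.\tag{17}$$

*Proof:* See Appendix F.

Corollary 1 confirms, in this regime, the architectural premise of [1].

## V. Bandit Beamforming under Short Coherence Blocks

### A. Leveling the Channel Estimate

We now take $\mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. The posterior $\mathcal{CN}(\boldsymbol\mu_t,\boldsymbol\Sigma_t)$ follows the recursion used in [1], which we write as
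$$\boldsymbol\mu_t=\boldsymbol\mu_{t-1}+\mathbf w_t\zeta_t,\qquad\boldsymbol\Sigma_t=\boldsymbol\Sigma_{t-1}-\mathbf w_t\mathbf w_t^{\rm H},\qquad\mathbf w_t=\boldsymbol\Sigma_{t-1}\mathbf b_t^*/\nu_t.\tag{18}$$
Here $\nu_t^2=\sigma^2+\mathbf b_t^\top\boldsymbol\Sigma_{t-1}\mathbf b_t^*$. The innovation $\zeta_t=(y_t-\mathbf b_t^\top\boldsymbol\mu_{t-1})/\nu_t$ is $\mathcal{CN}(0,1)$ given the past and $\mathbf b_t$.

Since $\boldsymbol\Sigma_{t-1}\preceq\mathbf I$, we have $\|\mathbf w_t\|^2\le\beta\triangleq N/(N+\sigma^2)$. Every policy therefore satisfies
$$\operatorname{tr}(\mathbf I-\boldsymbol\Sigma_t)\le\beta t,\qquad\mathbb E\|\boldsymbol\mu_t\|^2\le\beta t,\qquad\mathbb E|\mathbf b_t^\top\mathbf h|^2\le N\,\mathbb E\|\boldsymbol\mu_{t-1}\|^2+N\le Nt.\tag{19}$$

A phase-only beam can approach the last bound only if the entries of $\boldsymbol\mu_t$ have nearly equal moduli. Probes fixed in advance do not achieve this. They make $\boldsymbol\mu_t$ Gaussian, so $\mathbb E\|\boldsymbol\mu_t\|_1\le\sqrt{\pi Nt/4}$, and $\operatorname{Var}\|\boldsymbol\mu_t\|_1\le N$ by the Gaussian Poincaré inequality. Any configuration chosen after $t$ such probes has mean power at most $\frac\pi4Nt+2N$.

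The next policy equalizes the moduli by always probing the elements with the weakest estimates. Freezing the large coordinates of a Gaussian walk is an idea from discrepancy minimization [16].

**Algorithm 2 (Leveling).** Fix $\alpha\in(0,1/4)$, put $n_0=\lfloor\alpha N\rfloor$, and initialize $\mathbf x=\mathbf 0\in\mathbb C^N$. Round $i=1,2,\dots$ has $i+1$ slots. In each round:

1. Let $\mathcal A$ index $n_0$ entries of $\mathbf x$ of smallest modulus. Put $m_n=e^{-j\angle x_n}$ for $n\notin\mathcal A$ and $m_n=0$ for $n\in\mathcal A$.
2. Apply $\mathbf b_t=\mathbf m+\mathbf d_t$, where $\mathbf d_t$ has independent random signs on $\mathcal A$ and zeros elsewhere. The signs are fresh in every slot, except that the second slot uses the negative of the first.
3. Update (18) in every slot. From the third slot of the round on, also set $\mathbf x\leftarrow\mathbf x+\zeta_t\mathbf d_t/\sqrt{n_0}$.

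**Theorem 3 (Optimal Rate for Short Blocks).** *Assume Rayleigh fading. Let $T\to\infty$ and $(T+\sigma^2)\ln T=o(N)$, with $\sigma^2$ bounded away from zero. Then*
$$R_N=\ln\frac{NT}{e\sigma^2}+o(1).\tag{20}$$
*Algorithm 2 comes within $-2\ln(1-2\alpha)+o(1)$ of this rate.*

*Proof:* See Appendix G.

The converse uses only $\|\mathbf b_t\|^2=N$. Hence, on short blocks, a phase-only surface asymptotically matches an array with free amplitudes and the same total power.

### B. Comparison with Thompson Sampling

The MMSE-based policy of [1] aligns the phases to a sample from $\mathcal{CN}(\boldsymbol\mu_{t-1},\rho\boldsymbol\Sigma_{t-1})$, where $\rho=1$ gives exact Thompson sampling.

**Proposition 1 (Quadratic Learning Curve).** *Assume Rayleigh fading and put $x=\beta(t-1)$. For all $N$, $t$, $\sigma^2$, and $\rho>0$, this policy satisfies*
$$\mathbb E|\mathbf b_t^\top\mathbf h|^2\le N+4x+(6+16/\rho)x^2.\tag{21}$$

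*Proof:* See Appendix H.

Fix $\rho$. Under the conditions of Theorem 3, (21) and Jensen's inequality show that the policy loses at least $\ln\min\{T,N/T\}-O(1)$ nats per slot. For example, at fixed SNR and $T\asymp\sqrt N$, the optimal rate is $\frac32\ln N+O(1)$. Thompson sampling obtains at most $\ln N+O(1)$, as does an unconfigured surface.

Under (3), its limiting mean gain is $O(\tau^2)$ as $\tau\to0$, while the optimum (17) is of order $\tau$. A similar squaring of the learning curve appears in the random-arm model of [9].

## VI. Conclusion

We determined the optimal rate of the bandit beamforming problem of [1] for large surfaces in two regimes. For long blocks and arbitrary i.i.d. fading, the problem decouples into single-element control problems, which orthogonal dithering realizes. For short Rayleigh blocks, leveling the estimate approaches the rate $\ln(NT/(e\sigma^2))$. The results support the shared pilot-data architecture and show that Thompson sampling can be far from its best use.

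The optimality statements are asymptotic, and the proof of Theorem 1 gives no useful convergence rate in $N$. We do not determine the exact value for $T$ proportional to $N$ at fixed SNR, or for sparse geometric channels with unknown paths. These are the settings simulated in [1].

## Appendix A: Proof of Lemma 1

Over one stage, the sequences $\chi_n$ are orthogonal to each other and to the constant sequence. Hence
$$\sigma^{-2}\sum_t\chi_n(t)y_t=\Delta d_nh_n+\sigma^{-2}\sum_t\chi_n(t)\xi_t.$$
The noise terms are $\mathcal{CN}(0,\Delta)$ and independent across elements and stages. By circular symmetry, (9) reproduces (4). The trajectory of element $n$ depends only on $h_n$, its seed, and its own noise terms, so the trajectories are i.i.d.

Next,
$$\frac{\mathbf b_t^\top\mathbf h}N-a_\ell=\Big(\frac1N\sum_nr_ne^{-j\theta_n}h_n-a_\ell\Big)+\frac1N\sum_nd_nh_n\chi_n(t).$$
Conditioning on the history of element $n$ gives $\mathbb E[r_ne^{-j\theta_n}h_n]=a_\ell$. The first term therefore has second moment at most $\mathbb E[r_1^2|h_1|^2]/N$, where $r_1$ is the level of element 1. The second has stage-averaged second moment $\mathbb E[(1-r_1^2)|h_1|^2]/N$. The cross term averages to zero over the stage. Adding the two proves (10). ∎

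## Appendix B: Proof of Lemma 2

Maintain a matrix $\mathbf H$ and a vector $\mathbf v$, both initially zero. We keep the invariant that $\mathbf v\sim\mathcal{CN}(\mathbf H\mathbf x,\mathbf H)$, conditionally on $\mathbf x$, the initial variables, and the answers so far. At a deposit, add its matrix to $\mathbf H$ and the observation to $\mathbf v$. This preserves the invariant.

Consider a query with $\mathbf c\mathbf c^{\rm H}\preceq\mathbf H$. Then $\mathbf c$ lies in the range of $\mathbf H$, and $\mathbf c^{\rm H}\mathbf H^+\mathbf c\le1$, where $\mathbf H^+$ is the pseudoinverse. With fresh noise $\zeta\sim\mathcal{CN}(0,1)$, answer
$$y=\mathbf c^{\rm H}\mathbf H^+\mathbf v+\sqrt{1-\mathbf c^{\rm H}\mathbf H^+\mathbf c}\;\zeta.$$
Conditionally, $(\mathbf v,y)$ is circular Gaussian with $y\sim\mathcal{CN}(\mathbf c^{\rm H}\mathbf x,1)$ and $\operatorname{Cov}(\mathbf v,y)=\mathbf c$. Thus $\mathbf v-\mathbf cy$ is conditionally independent of $y$. It has mean $(\mathbf H-\mathbf c\mathbf c^{\rm H})\mathbf x$ and covariance $\mathbf H-\mathbf c\mathbf c^{\rm H}$.

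Replacing $(\mathbf H,\mathbf v)$ by $(\mathbf H-\mathbf c\mathbf c^{\rm H},\mathbf v-\mathbf cy)$ restores the invariant. Since $\mathbf H$ equals the deposited matrices minus the earlier queries, $\mathbf c\mathbf c^{\rm H}\preceq\mathbf H$ is exactly the stated condition. ∎

## Appendix C: Proof of Lemma 3

Choose $m\le k_1<\dots<k_m$ so that the intervals $(\sqrt{k_l},\tau k_l^4]$ are disjoint, and let $\mathcal K_m=\{k_1,\dots,k_m\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf G=\sum_{t\le T}\mathbf c_t\mathbf c_t^{\rm H}$, padded with zeros. They sum to $\tau N$. Hence some $k\in\mathcal K_m$ satisfies
$$\mathbb E\sum_{\sqrt k<q\le\tau k^4}\lambda_q\le\frac{\tau N}m.\tag{22}$$
Fix this $k$.

Two given elements both lie in $S$ with probability at most $k^2/N^2$. Also,
$$\|\mathbf D_i\|_F^2\le\frac N{k^4}\operatorname{tr}\boldsymbol\Gamma_i=\frac{N^2\Delta}{2k^5}.$$
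Therefore $\mathbb E\|\operatorname{off}(\mathbf D_{i,S})\|_F\le\sqrt{\Delta/(2k^3)}$. Summing over the $2kK$ segments gives $K\sqrt{2\Delta/k}$, which proves (12).

For (13), note that $\mathbf B\preceq\mathbf G$ and
$$\operatorname{rank}\mathbf B\le\sum_i\frac{\operatorname{tr}\boldsymbol\Gamma_i}{N/k^4}=\tau k^4.$$
Let $\mathbf P_S$ be the coordinate projection onto $S$, whose mean is $(k/N)\mathbf I$. Concavity of $\ln\det$ gives
$$\begin{aligned}\mathbb E_S\ln\det(\mathbf I+\sqrt m\,\mathbf B_S)&=\mathbb E_S\ln\det(\mathbf I+\sqrt m\,\mathbf B^{1/2}\mathbf P_S\mathbf B^{1/2})\\&\le\sum_{q\le\tau k^4}\ln\Big(1+\frac{\sqrt m\,k\lambda_q}N\Big).\end{aligned}$$
The terms with $q\le\sqrt k$ contribute at most $\sqrt k\ln(1+\tau k^{3/2})$. By (22), the others contribute at most $k\tau/\sqrt m$ in expectation. Thus (13) holds with
$$\epsilon_m=\frac\tau{\sqrt m}+\sup_{k\ge m}\frac{\ln(1+\tau k^{3/2})}{\sqrt k}.\qquad∎$$

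## Appendix D: Proof of Theorem 1

For a probability vector $\mathbf p$, let $w(\mathbf p)=\sup_{\mathbf a\in\mathcal C_K^+}\mathbf p^\top\mathbf a$. It suffices to prove that, for every fixed $\mathbf p$ and $\epsilon>0$,
$$\sup_{\text{policies}}\Pr\big(\mathbf p^\top\mathbf A>w(\mathbf p)+6\epsilon\big)\to0.\tag{23}$$
Indeed, $\max_\ell A_\ell\le\|\mathbf h\|_1/N\le2$ with probability tending to one. A finite net then extends (23) to all $\mathbf p$ simultaneously, with $7\epsilon$ in place of $6\epsilon$. Since $\mathcal C_K^+$ is bounded and convex, the minimax theorem gives
$$\sup_{\mathbf a\in\mathcal C_K^+}\min_\ell(a_\ell-A_\ell)=\min_{\mathbf p}\big(w(\mathbf p)-\mathbf p^\top\mathbf A\big).$$
As $\epsilon$ is arbitrary, the theorem follows.

To prove (23), choose $L$ so that $\check h=h\mathbf 1\{|h|\le L\}$ satisfies $\mathbb E|h-\check h|\le\epsilon$. The truncation enters only the reward and leaves the observations unchanged. Fix a large $m$ and a policy, and take $k$ and $S$ from Lemma 3.

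**Step 1: Passing to the subarray.** Let $\mathcal E$ be the event $\sum_i\|\operatorname{off}(\mathbf D_{i,S})\|_F\le\Delta/2$. By (12), $\Pr(\mathcal E^c)=O(m^{-1/2})$. Define
$$Y=\sum_\ell p_\ell\frac{\|(\mathbf B_{\ell,S})^{1/2}\check{\mathbf h}_S\|}{k\sqrt\Delta}.$$
Let $e_\ell$ be the root mean square, over stage $\ell$, of
$$\frac1N\mathbf b_t^\top\check{\mathbf h}-\frac1k\mathbf b_{t,S}^\top\check{\mathbf h}_S.$$
Because $S$ is independent of the run, the variance bound for sampling without replacement gives $\mathbb Ee_\ell^2\le L^2/k$.

Let $\mathbf G_\ell$ be the sum of the $\boldsymbol\Gamma_i$ over stage $\ell$. The stage average of $|\mathbf b_{t,S}^\top\check{\mathbf h}_S/k|^2$ equals $\check{\mathbf h}_S^{\rm H}\mathbf G_{\ell,S}\check{\mathbf h}_S/(k^2\Delta)$. On $\mathcal E$ we have $\mathbf G_{\ell,S}\preceq\mathbf B_{\ell,S}+2\Delta\mathbf I$. Hence, on $\mathcal E$, the triangle inequality yields
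$$\mathbf p^\top\mathbf A\le Y+L\sqrt{2/k}+\sum_\ell p_\ell e_\ell+\frac{\|\mathbf h-\check{\mathbf h}\|_1}N.\tag{24}$$

**Step 2: Simulating the policy.** Consider a simulator that knows $S$, $\mathbf h_{S^c}$, and the policy's seed. It learns about $\mathbf h_S$ from two sources.

- *Private channels.* At the start of stage $\ell$, it observes each $n\in S$ as in (4), raising that element's precision to $s_{\ell,n}$. The resulting state is $\omega_{\ell,n}=(s_{\ell,n},z_{\ell,n})$. This is a deposit with a diagonal matrix.
- *Side channel.* At the end of segment $i$, it observes $\mathbf o_i=(\mathbf C_{i,S})^{1/2}\mathbf h_S+\boldsymbol\zeta_i$. Multiplying by $(\mathbf C_{i,S})^{1/2}$ gives a deposit with matrix $\mathbf C_{i,S}$.

In slot $t$, the simulator answers the query $\mathbf c_{t,S}$ by Lemma 2. It adds the known contribution of $S^c$, multiplies by $\sigma$, and passes the result to the policy as $y_t$. Every deposit matrix is determined by $S$ and the configurations already played, so Lemma 2 applies.

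If the condition of Lemma 2 fails, the simulator stops running the policy and sets $\mathbf C_i=\mathbf 0$ for the current and all later segments. It continues to read the private channels according to (11). Until such a failure, the channel, $S$, and the transcript have the same joint law as in the true system.

No transcript in $\mathcal E$ causes a failure. To see this, let slot $t$ lie in segment $i$ of stage $\ell$, and restrict all matrices to $S$.

- The current segment contributes a matrix of trace at most $\Delta/2$.
- The off-diagonal parts of the earlier $\mathbf D_{i'}$ have total norm at most $\Delta/2$.
- Their $n$th diagonal entries sum to at most $\Delta\sum_{\ell'<\ell}(1-r_{\ell',n}^2)+\Delta$.

Therefore
$$\sum_{t'\le t}\mathbf c_{t',S}\mathbf c_{t',S}^{\rm H}\preceq\sum_{i'<i}\mathbf C_{i',S}+\operatorname{diag}(s_{\ell,n})_{n\in S},$$
and the right side is the total deposited so far.

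Write $\mathbb P$ for the law of the simulation. For every $y$,
$$\Pr(Y>y,\ \mathcal E)\le\mathbb P(Y>y).\tag{25}$$
Moreover, (13) holds under $\mathbb P$, since a failure only omits terms of $\mathbf B$.

**Step 3: Removing the side channel.** Let $\mathbb Q$ be the law of the same simulator when the side channel is driven by an independent $\mathbf h'\sim\mathcal{CN}(\mathbf 0,\sqrt m\,\mathbf I_k)$ in place of $\mathbf h_S$. The private channels are still driven by $\mathbf h_S$.

Compare $\mathbb P$ and $\mathbb Q$ as laws of $\mathbf h$, $S$, the randomness of the policy and simulator, the private noise, and the outputs $(\mathbf o_i)$. These variables determine $Y$. Given all of them except the outputs, a side channel driven by $\mathbf x$ produces the outputs with density
$$f(\mathbf x)=\prod_i\pi^{-k}\exp\big(-\|\mathbf o_i-(\mathbf C_{i,S})^{1/2}\mathbf x\|^2\big).$$
Here each $\mathbf C_{i,S}$ is a function of the conditioning variables and the earlier outputs.

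Completing the square gives the standard Gaussian mixture bound (cf. [17]):
$$\mathbb E_{\mathbf h'}f(\mathbf h')=\frac{\max_{\mathbf x}f(\mathbf x)e^{-\|\mathbf x\|^2/\sqrt m}}{\det(\mathbf I+\sqrt m\,\mathbf B_S)}\ge\frac{f(\mathbf h_S)e^{-\|\mathbf h_S\|^2/\sqrt m}}{\det(\mathbf I+\sqrt m\,\mathbf B_S)}.$$
Since $d\mathbb P/d\mathbb Q=f(\mathbf h_S)/\mathbb E_{\mathbf h'}f(\mathbf h')$, (13) implies
$$D(\mathbb P\|\mathbb Q)\le(\epsilon_m+m^{-1/2})\,k.\tag{26}$$

**Step 4: Concentration under $\mathbb Q$.** Let $\mathcal H_0$ be generated by all the primitive random variables except $\mathbf h_S$ and the private noise. Let $\mathcal H_\ell$ also include the private states up to $\omega_{\ell,n}$, $n\in S$.

Under $\mathbb Q$, the matrix $\mathbf B_\ell$ is $\mathcal H_\ell$-measurable. By Bayes' rule, the coefficients $h_n$, $n\in S$, are independent given $\mathcal H_\ell$, with the posteriors (5). The next states $\omega_{\ell+1,n}$ are then conditionally independent as well.

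Let $\check\mu_{\ell,n}$ be the posterior mean of $\check h_n$. The $n$th column of $(\mathbf B_{\ell,S})^{1/2}$ has norm $\sqrt\Delta\,r_{\ell,n}$. Hence
$$Y\le\frac1k\sum_{n\in S}\sum_\ell p_\ell r_{\ell,n}|\check\mu_{\ell,n}|+\sum_\ell p_\ell W_\ell,\qquad W_\ell=\frac{\|(\mathbf B_{\ell,S})^{1/2}(\check{\mathbf h}_S-\check{\boldsymbol\mu}_\ell)\|}{k\sqrt\Delta}.\tag{27}$$
Given $\mathcal H_\ell$, the second moment of $W_\ell$ is at most $L^2/k$, and changing one $\check h_n$ changes $W_\ell$ by at most $2L/k$. The bounded-differences inequality [18] gives
$$\mathbb Q\big(W_\ell>L/\sqrt k+\epsilon\big)\le e^{-k\epsilon^2/(2L^2)}.$$

For the first term of (27), let $\check F_\ell$ solve (7) on $s\ge2\Delta$, with the posterior mean of $\check h$ in place of $\hat h$. These functions are continuous and take values in $[0,L]$. The action set is compact, so a measurable control attains them. Its reward differs from its untruncated reward by at most $\mathbb E|h-\check h|$. Thus
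$$\mathbb E_{\mathbb Q}[\check F_1(\omega_{1,n})\mid\mathcal H_0]\le w(\mathbf p)+\epsilon.$$
The recursion (7) also gives
$$p_\ell r_{\ell,n}|\check\mu_{\ell,n}|\le\check F_\ell(\omega_{\ell,n})-\mathbb E_{\mathbb Q}[\check F_{\ell+1}(\omega_{\ell+1,n})\mid\mathcal H_\ell].$$
Summing, the first term of (27) is at most
$$w(\mathbf p)+\epsilon+\sum_{\ell=1}^K\frac1k\sum_{n\in S}\Big(\check F_\ell(\omega_{\ell,n})-\mathbb E_{\mathbb Q}[\check F_\ell(\omega_{\ell,n})\mid\mathcal H_{\ell-1}]\Big).$$
By Hoeffding's inequality [18], applied conditionally, each of the $K$ averages exceeds $\epsilon/K$ with probability at most $e^{-2k\epsilon^2/(KL)^2}$. Consequently the event
$$\mathcal U=\{Y>w(\mathbf p)+3\epsilon+L/\sqrt k\}$$
satisfies $\mathbb Q(\mathcal U)\le2Ke^{-ck}$, where $c>0$ depends only on $\epsilon$, $K$, and $L$.

**Step 5: Changing measure.** The data-processing inequality and (26) give, for large $m$,
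$$\mathbb P(\mathcal U)\le\frac{D(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal U))}\le\frac{(\epsilon_m+m^{-1/2})k+\ln2}{ck-\ln(2K)}.$$
Since $k\ge m$, this tends to zero as $m\to\infty$, uniformly over policies.

The last term of (24) is at most $2\epsilon$ with probability tending to one, by the law of large numbers. The two middle terms have mean $O(m^{-1/2})$. Combining (24) and (25), and letting first $N\to\infty$ and then $m\to\infty$, proves (23). ∎

## Appendix E: Proof of Theorem 2

*Normalization.* A policy can emulate a noisier pilot by adding noise. Also, $0\le\mathbb Eu(g_t)\le u(1)$, so discarding $o(T)$ slots changes the average utility by $o(1)$.

For the upper bound, let $T'$ be the largest multiple of $q!$ not exceeding $\min\{T,\tau\sigma^2\}$, where $q\to\infty$ so slowly that $q!=o(T)$. The first $T'$ slots of any policy can be run at noise variance $T'/\tau\le\sigma^2$. We may therefore assume the conditions of Theorem 1.

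For the lower bound, let $T'$ be the smallest multiple of $KM$ that is at least $\max\{T,\tau\sigma^2\}$. Run the first $T$ slots of Algorithm 1, designed for horizon $T'$ and noise variance $T'/\tau\ge\sigma^2$. When $KM=o(T)$, we may therefore assume the conditions of Lemma 1.

*Part (a).* We have $g_t\ge a_\ell^2-2|\mathbf b_t^\top\mathbf h/N-a_\ell|$ in stage $\ell$. Lemma 1 and the Lipschitz property then give $\liminf J_N(u)\ge V_K(u)$.

Conversely, concavity gives
$$\frac1T\sum_tu(g_t)\le\frac1K\sum_\ell u(A_\ell^2).$$
The right side is bounded by a constant times the uniformly integrable variable $\|\mathbf h\|^2/N$. Theorem 1 thus yields $\limsup J_N(u)\le V_K^+(u)$.

An ordinary control can imitate one with a head start by playing $r=0$ for two stages and omitting the last two. Hence $V_K^+(u)\le V_K(u)+2u(1)/K$. For every $K$, we conclude that
$$V_K(u)\le\liminf J_N(u)\le\limsup J_N(u)\le V_K(u)+2u(1)/K.$$
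This proves (14).

*Two facts about $\phi$.* We have
$$\phi(s)=\sup_{|\psi|\le1}\Re\,\mathbb E[h\,\psi(\sqrt s\,h+\zeta)].$$
Pinsker's inequality, applied given $h$, yields $|\phi(s)-\phi(s')|\le\sqrt2\,|\sqrt s-\sqrt{s'}|$. So $\phi$ is continuous.

Next take $\psi(y)=e^{-j\angle y}$. The function $x\mapsto\mathbb E\cos\angle(x+\zeta)$ is increasing, vanishes at zero, and has positive slope there. Thus $\phi(s)\ge c_0\sqrt s$ on $[0,\tau]$, for some $c_0>0$ depending on $P$ and $\tau$.

*Part (b).* Pass to a subsequence along which $\gamma$ converges in $[0,\infty]$. If its limit $\gamma_0$ is finite, the claim follows from part (a) and $|u_\gamma(g)-u_{\gamma_0}(g)|\le|\gamma-\gamma_0|g$.

Suppose that $\gamma\to\infty$. The function $v(\gamma')=V(u_{\gamma'})-\ln\gamma'$ is nonincreasing, because $\ln(1/\gamma'+g)$ is. Let $v_\infty\ge-\infty$ be its limit. The same monotonicity and part (a) give
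$$\limsup(R_N-\ln\gamma)\le v_\infty.$$

For the reverse inequality, fix $\gamma'$ and $\delta\in(0,1)$. Choose $K\le N$ with $\ln N=o(K)$ and $KN=o(T)$. Take a control whose vector $\mathbf a$ attains $V_K(u_{\gamma'})-o(1)$. With probability $\delta$, replace it by the constant control $r^2=1/2$. The mixture has a vector $\mathbf a'$ with
$$a_\ell'\ge(1-\delta)a_\ell+\delta c_1\sqrt{(\ell-1)/K},\qquad c_1=c_0\sqrt\tau/2.$$
Put $x_0=1/(\gamma'\delta^2c_1^2)$. For $\ell\ge2$,
$$\ln a_\ell'^2\ge\ln(1/\gamma'+a_\ell^2)+2\ln(1-\delta)-\ln^+\frac{x_0K}{\ell-1}.$$
The last term averages to at most $\int_0^1\ln^+(x_0/x)\,dx\le x_0$.

Run Algorithm 1 with the mixture. Call a slot of stage $\ell$ bad if $\ell=1$ or $|\mathbf b_t^\top\mathbf h/N-a_\ell'|>\delta a_\ell'$. By (10) and Markov's inequality, the expected fraction of bad slots is $O(1/K+(\ln K)/N)$. This is $o(1/\ln\gamma)$, because $\gamma\le N$ eventually.

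Bad slots have nonnegative rate. Every other slot has rate at least $\ln(\gamma(1-\delta)^2a_\ell'^2)$. The slots discarded in the normalization have expected rate at most $\ln(1+\gamma)$, so discarding them cannot increase the total deficit from that level. Hence
$$\liminf(R_N-\ln\gamma)\ge v(\gamma')+4\ln(1-\delta)-x_0.$$
In particular $v_\infty$ is finite. Letting $\gamma'\to\infty$ and then $\delta\to0$ gives $R_N-\ln\gamma\to v_\infty$, which is (15). ∎

## Appendix F: Proof of Corollary 1

Normalize as in Appendix E, and pass to a subsequence along which the training fraction tends to $s/\tau$. If $s=\tau$, the utility tends to zero.

Otherwise, for large $K$, stage $\ell=\lfloor s/\Delta\rfloor+2$ eventually lies after the training, so $A_\ell^2$ is the gain of the held configuration. Every control with a head start has $s_\ell\le s+3\Delta$. Completing its observations to precision $s+3\Delta$ and applying Jensen's inequality gives $a_\ell\le\phi(s+3\Delta)$. Theorem 1, uniform integrability, and $K\to\infty$ now bound the limiting utility by $V_{\rm sep}(u)$.

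Measure time by $\ell\Delta\in[0,\tau]$. The control with $r=0$ before time $s$ and $r=1$ afterwards shows, as $K\to\infty$, that $V(u)\ge V_{\rm sep}(u)$.

Suppose that $\mathbb Eh=0$ and $u$ is strictly concave. Then $\phi(0)=0$ and $V_{\rm sep}(u)>0$, so a maximizer $s$ in (16) lies in $(0,\tau)$. Modify the control by setting $r^2=1/2$ on $[s-\epsilon,s+\epsilon]$. The final precision is still $s$, and the limiting utility increases by at least
$$\frac\epsilon\tau\Big[2u\big(\phi(s-\epsilon)^2/2\big)-u\big(\phi(s)^2\big)\Big].$$
This is positive for small $\epsilon$, by strict concavity and the continuity of $\phi$.

For Rayleigh fading, $\phi(s)^2=\frac\pi4\frac s{1+s}$, and
$$\max_s\Big(1-\frac s\tau\Big)\frac s{1+s}=\frac{(\sqrt{1+\tau}-1)^2}\tau.$$
This gives the lower bound in (17).

For the upper bound, let $\bar s=\mathbb Es_{K+1}$. The posterior variance is $1/(1+s_\ell)$, so the Cauchy–Schwarz and Jensen inequalities give
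$$a_\ell^2\le\mathbb E[r_\ell^2]\;\mathbb E\frac{s_\ell}{1+s_\ell}\le\mathbb E[r_\ell^2]\,\frac{\bar s}{1+\bar s}.$$
By (4), the average of $\mathbb E[r_\ell^2]$ over $\ell$ equals $1-\bar s/\tau$. ∎

## Appendix G: Proof of Theorem 3

By (19), Jensen's inequality, and Stirling's formula,
$$R_N\le\frac1T\sum_{t=1}^T\ln\Big(1+\frac{Nt}{\sigma^2}\Big)=\ln\frac{NT}{e\sigma^2}+o(1).$$

For the lower bound, consider Algorithm 2 with $N$ large. Put $\varepsilon=(T+\sigma^2)/N$. Let $t_i=(i-1)(i+2)/2$ be the number of slots before round $i$, and let $\mathbf x^{(i)}$ be the value of $\mathbf x$ at that time. Constants $C$ depend only on $\alpha$, and $i\ge2$ unless stated otherwise.

**Step 1: $\mathbf x$ tracks the posterior mean.** Consider the third or a later slot $t$ of any round, and write $\boldsymbol\Sigma=\boldsymbol\Sigma_{t-1}$. The first two configurations of the round have the form $\mathbf m\pm\mathbf d$. Hence $\boldsymbol\Sigma^{-1}\succeq2\sigma^{-2}\mathbf m^*\mathbf m^\top$, which implies $\mathbf m^\top\boldsymbol\Sigma\mathbf m^*\le\sigma^2/2$.

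Put $q=\mathbf d_t^\top(\mathbf I-\boldsymbol\Sigma)\mathbf d_t$. The signs are fresh, so $\mathbb Eq\le T$ by (19). Since $\mathbf 0\preceq\boldsymbol\Sigma\preceq\mathbf I$, both $\|\boldsymbol\Sigma\mathbf b_t^*-\mathbf d_t\|$ and $\|\boldsymbol\Sigma^{1/2}\mathbf b_t^*-\mathbf d_t\|$ are at most $\sigma+\sqrt q$. It follows that $|\nu_t-\sqrt{n_0}|\le2\sigma+\sqrt q$. Using $\|\mathbf w_t\|\le1$,
$$\Big\|\mathbf w_t-\frac{\mathbf d_t}{\sqrt{n_0}}\Big\|\le\frac{3\sigma+2\sqrt q}{\sqrt{n_0}}.$$
Before round $i$ there are $2(i-1)\le C\sqrt{t_i}$ slots in which $\mathbf x$ is not updated. Orthogonality of martingale increments therefore gives
$$\mathbb E\|\boldsymbol\mu_{t_i}-\mathbf x^{(i)}\|^2\le C(\varepsilon t_i+\sqrt{t_i}).\tag{28}$$

Each update increases $\|\mathbf x\|^2$ by $1$ plus a martingale difference of variance at most $1+2T/n_0\le3$. Thus $\mathbb E(\|\mathbf x^{(i)}\|^2-t_i)^2\le Ct_i$, and
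$$\mathbb E\big(\|\mathbf x^{(i)}\|-\sqrt{t_i}\big)^2\le C.\tag{29}$$

**Step 2: The moduli are level.** Let $Q_i$ be the $(N-n_0)$th largest modulus in $\mathbf x^{(i)}$. The $N-n_0$ entries outside $\mathcal A$ do not move during a round, so $Q_i$ is nondecreasing in $i$.

Put $\kappa_n=\max_{l<i}|x_n^{(l+1)}-x_n^{(l)}|$. An entry of $\mathbf x^{(i)}$ either is zero or had modulus at most $Q_i$ at the start of its last active round. Hence $|x_n^{(i)}|\le Q_i+\kappa_n$, and so $\|\mathbf x^{(i)}\|\le\sqrt NQ_i+\|\boldsymbol\kappa\|$. In round $i$, therefore,
$$\mathbf m^\top\mathbf x^{(i)}\ge(1-\alpha)NQ_i\ge(1-\alpha)\sqrt N\big(\|\mathbf x^{(i)}\|-\|\boldsymbol\kappa\|\big).\tag{30}$$
Given the past, the increment of $x_n$ in round $l$ is zero or $\mathcal{CN}(0,(l-1)/n_0)$. Thus $\mathbb E\kappa_n^4\le2i^3/n_0^2$, and
$$\mathbb E\|\boldsymbol\kappa\|^2\le Ct_i^{3/4}.\tag{31}$$

For a slot $t$ of round $i$, (30) gives $|\mathbf b_t^\top\boldsymbol\mu_{t_i}|/\sqrt N\ge(1-\alpha)\sqrt{t_i}-\Xi$, where
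$$\Xi=\big|\|\mathbf x^{(i)}\|-\sqrt{t_i}\big|+\|\boldsymbol\kappa\|+\|\boldsymbol\mu_{t_i}-\mathbf x^{(i)}\|+\frac{|\mathbf d_t^\top\mathbf x^{(i)}|}{\sqrt N}.$$
The last term has second moment at most $t_i/N$. By (28), (29), (31), and Markov's inequality,
$$\Pr\big(|\mathbf b_t^\top\boldsymbol\mu_{t_i}|<(1-2\alpha)\sqrt{Nt_i}\big)\le C(\varepsilon+t_i^{-1/4}).\tag{32}$$

**Step 3: From gain to rate.** Given the history before round $i$ and $\mathbf d_t$, the variable $\mathbf b_t^\top\mathbf h$ is $\mathcal{CN}(a,v)$ with $a=\mathbf b_t^\top\boldsymbol\mu_{t_i}$ and $v=\mathbf b_t^\top\boldsymbol\Sigma_{t_i}\mathbf b_t^*$. Jensen's formula gives
$$\mathbb E\ln|a+\sqrt v\,\zeta|^2=\mathbb E\ln\max\{|a|^2,v|\zeta|^2\}\ge\max\{\ln|a|^2,\ \ln v-1\}.$$

Let $U$ be the span of $\mathbf m^*$ and of the vectors $\mathbf b_{t'}^*$ with $t'\le t_i$. Its dimension is at most $T$, and $\boldsymbol\Sigma_{t_i}$ dominates the projection onto $U^\perp$. Hence $v\ge n_0-\|\mathbf P_U\mathbf d_t\|^2$, where $\mathbb E\|\mathbf P_U\mathbf d_t\|^2\le T$. It follows that $\Pr(v<n_0/2)\le CT/N$.

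Outside the event in (32), use the bound $\ln|a|^2$. On that event, use $\ln v-1$ if $v\ge n_0/2$, and nonnegativity of the rate otherwise. The expected rate in slot $t$ is then at least
$$\ln\frac{Nt_i}{\sigma^2}+2\ln(1-2\alpha)-C(\varepsilon+t_i^{-1/4})(1+\ln t_i)-C\frac TN\ln\frac{NT}{\sigma^2}.$$
The two slots of round 1 have expected rate at least $\ln(N/\sigma^2)-1$.

By assumption, $\varepsilon\ln T\to0$. The final term also tends to zero, since $\sigma^2$ is bounded below and
$$\frac TN\ln N=\frac TN\ln T+\frac TN\ln\frac NT\to0.$$
Finally, $t_i/t\to1$ as $t\to\infty$, so $\ln t_i$ averages to $\ln(T/e)+o(1)$ over the block. This proves the claim for Algorithm 2. Letting $\alpha\to0$ proves (20). ∎

## Appendix H: Proof of Proposition 1

Condition on the past, and write $\boldsymbol\mu=\boldsymbol\mu_{t-1}$ and $\boldsymbol\Sigma=\boldsymbol\Sigma_{t-1}$. Given also $\mathbf b_t$, the mean received power is at most $|\mathbf b_t^\top\boldsymbol\mu|^2+N$.

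Let $\mathcal I=\{n:\Sigma_{nn}\ge1/2\}$. By (19), its complement has at most $2x$ elements. Therefore
$$\Big|\sum_{n\notin\mathcal I}b_{t,n}\mu_n\Big|^2\le2x\|\boldsymbol\mu\|^2.$$

For $n\in\mathcal I$, compare the sampled coefficient with a centered Gaussian of the same variance, whose phase is uniform. Pinsker's inequality gives
$$|\mathbb Eb_{t,n}|\le\frac{\sqrt2\,|\mu_n|}{\sqrt{\rho\Sigma_{nn}}}\le\frac{2|\mu_n|}{\sqrt\rho}.$$
The maximal correlation of two jointly circular Gaussian variables is the modulus of their correlation coefficient. This is Gebelein's theorem [19], applied after a phase rotation to the independent real and imaginary pairs. Hence $|\operatorname{Cov}(b_{t,n},b_{t,n'})|\le2|\Sigma_{nn'}|$ for distinct $n,n'\in\mathcal I$.

Since $\|\mathbf I-\boldsymbol\Sigma\|_F^2\le\operatorname{tr}(\mathbf I-\boldsymbol\Sigma)\le x$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big|\sum_{n\in\mathcal I}b_{t,n}\mu_n\Big|^2\le\frac4\rho\|\boldsymbol\mu\|^4+(1+2\sqrt x)\|\boldsymbol\mu\|^2.$$

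We now remove the conditioning. From (18),
$$\mathbb E\|\boldsymbol\mu_{s+1}\|^4\le\mathbb E\|\boldsymbol\mu_s\|^4+4\beta\,\mathbb E\|\boldsymbol\mu_s\|^2+2\beta^2.$$
Together with (19), this gives $\mathbb E\|\boldsymbol\mu\|^4\le2x^2$. Combining the sums over $\mathcal I$ and its complement,
$$\mathbb E|\mathbf b_t^\top\boldsymbol\mu|^2\le4x^2+\frac{16}\rho x^2+2x+4x^{3/2}.$$
The inequality $4x^{3/2}\le2x+2x^2$ yields (21). ∎
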